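\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\q{\mathsf q}
\def\y{\mathsf y}
\def\B{\mathsf B}
\def\g{\mathfrak g}
\def\bb{\mathfrak b}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\logit}{logit}

\title{Mean-Variance Stackelberg Games with a Bayesian Follower:\\ How Long Does the Secret Last?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the portfolio game of Huang and Zhu, an informed leader with an entropy-regularized mean-variance objective randomizes her trades to hide a two-valued stock drift from a follower. That follower never draws an inference from her trades. We let him apply Bayes' rule to them and ask how long the secret lasts. We assume $T|\theta_+^2-\theta_-^2|<1$, where $T$ is the horizon and $\theta_\pm$ are the possible Sharpe ratios. For the high-frequency version of the game, we characterize all stationary equilibria (with continuous densities and bounded continuous values) by a nonlinear convolution equation, and prove that one exists. Each of them is an approximate equilibrium on uniform grids of small mesh $h$: the follower is in exact intrapersonal equilibrium, and the leader's expected gain from deviating at any date is $O(h^{3/2})$. The secret is lost in time $O(h)$, but the number of trades it survives is asymptotically \emph{quadratic} in the follower's relative size $\rho$. As $\rho\to\infty$ (after $h\to0$), the leader's two types pool in every such equilibrium, and the follower's belief converges, on an explicit time scale, to an explicit absorbed diffusion. This diffusion is a Brownian motion when $\theta_+=-\theta_-$. In the high-frequency game, no policy that pays the leader ex ante as much as disclosure can improve on the order $\rho^2$.
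\end{abstract}

\section{Introduction}
An investor who trades on private information gives some of it away to whoever watches her. She may add noise to her trades, but a watcher who understands her motives can average the noise out. This paper studies how much protection randomization provides once the watcher does so.

Our starting point is the game of Huang and Zhu \cite{HZ}, which builds on the partial-information game of Huang and Sun \cite{HS}. Two mean-variance investors with relative performance concerns trade a stock whose drift $\mu$ takes one of two values. The leader knows $\mu$. She samples her positions on a time grid and is rewarded for the entropy of the sampling law, as in exploratory control \cite{WZZ}. The follower sees both the stock and her positions. It is shown in \cite{HZ} that a Gaussian policy of the leader is part of a Stackelberg equilibrium, and its variance is read as a measure of how closely she guards $\mu$.

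The follower in \cite{HZ}, however, does not know the leader's policy and estimates $\mu$ from the stock alone, so the concealment is never tested. An observer who knew the Gaussian policy would learn $\mu$ at a geometric rate per trade (Remark~\ref{rem:gauss}). This does not settle the matter, because a leader who is being read will trade differently. We therefore ask: \emph{if the follower applies Bayes' rule to the leader's trades, what does she do in equilibrium, and how long does her secret last?}

We keep the preferences of \cite{HZ}. Two numbers govern the answer:
\begin{equation}\label{alpharho}
\alpha:=\frac{\theta_+-\theta_-}{2\sqrt{\lambda_0\gamma_1}},\qquad \rho:=\frac{\lambda_1\gamma_1}{(2-\lambda_2)\gamma_2}.
\end{equation}
Here $\theta_\pm$ are the two Sharpe ratios and $\lambda_0$ is the entropy weight, while $\gamma_j$ and $\lambda_j$ are the risk aversion and relative performance coefficient of the leader ($j=1$) and the follower ($j=2$). Thus $\rho$ is large when the follower is much more risk tolerant than the leader. We assume throughout that $T|\theta_+^2-\theta_-^2|<1$, which makes his limiting demand increasing in his belief.

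We first study an idealized game in which trades are so frequent that the stock reveals nothing between them. Theorem~\ref{thm:HF} identifies its stationary equilibria (Definition~\ref{def:HF}) with the solutions of a nonlinear convolution equation, and shows that a solution exists. Theorem~\ref{thm:grid} carries each of them back to uniform grids of small mesh $h$. There, the follower has an exact intrapersonal equilibrium and the leader gains $O(h^{3/2})$ from deviating at any date. This is the rate in \cite{HZ}. We do not confine deviations to a Wasserstein ball, but our bound holds in expectation over the equilibrium belief, rather than uniformly (Remark~\ref{rem:notion}).

Let $Q$ be the follower's posterior probability of the high drift. In each of these equilibria,
\[
\frac1h\,\E\int_0^TQ(t)(1-Q(t))\,dt\ \longrightarrow\ \mathcal N<\infty\qquad\hbox{as }h\to0 .
\]
The secret thus survives a number of trades, measured by $\mathcal N$, that does not grow with the trading frequency. Our main result, Theorem~\ref{thm:main}, determines this number for large $\rho$, in \emph{every} such equilibrium. When $\theta_+=-\theta_-$ and the prior is $p$, it gives
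\begin{equation}\label{headline}
\mathcal N\sim\bigg(\frac{2\alpha\rho}{e^{\alpha^2/2}-1}\bigg)^2\,\frac{p(1-p)(1+p-p^2)}{6}\qquad\hbox{as }\rho\to\infty,
\end{equation}
and the rescaled belief converges to a Brownian motion absorbed at $0$ and $1$. Under the Gaussian policy, the corresponding number is bounded uniformly in $\rho$. So a follower who trades very aggressively on what he learns ends up learning very slowly. The order $\rho^2$ cannot be improved in the idealized game, even with commitment and memory, unless the leader accepts less ex ante than she would get by disclosing $\mu$ (Lemma~\ref{lem:info}).

Slow revelation is a classical theme. In Huddart, Hughes, and Levine \cite{HHL}, perhaps the closest model in spirit, a Kyle \cite{Kyle} insider whose trades are disclosed adds noise to them. De Meyer and Moussa Saley \cite{DMS} obtain Brownian motion from an informed player's randomization in a zero-sum repeated game. Anderson and Smith \cite{AS} compute the duration of an informational advantage when actions are observed with exogenous noise. In these works the informed party profits directly from her opponent's ignorance. Our leader has no such motive, as she can undo any position of the follower at no cost, and her actions are observed exactly. She hides because an undecided follower absorbs part of her noise, which gives her entropy without risk. In its logit form, our idealized equilibrium is a relative of the agent quantal response equilibrium of McKelvey and Palfrey \cite{MP}. We know of no earlier equilibrium analysis of the game in \cite{HZ} with a Bayesian follower.

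Section~\ref{sec:setup} formulates the game, and Section~\ref{sec:HF} solves its idealized version. Section~\ref{sec:grid} returns to the two investors' problems on a grid. Section~\ref{sec:life} derives the lifetime of the secret. The lemmas are proved in Appendix~\ref{app}.

\section{The Setup}\label{sec:setup}
Let $W$ be a Brownian motion, and let $\mu\in\{\mu_+,\mu_-\}$ be independent of $W$, with $\mu_+>\mu_-$ and $\P(\mu=\mu_+)=p\in(0,1)$. The interest rate is $r$ and the stock satisfies $dS=\mu S\,dt+\sigma S\,dW$. Put $\theta_\pm:=(\mu_\pm-r)/\sigma$ and $R(t):=(\mu-r)t/\sigma+W(t)$, so that observing $S$ amounts to observing $R$. We say that the leader has \emph{type} $\pm$ if $\mu=\mu_\pm$, and write $\E_\pm$ and $\Var_\pm$ for moments given her type.

Investor $j$ holds the discounted amount $u_j$ in the stock and has discounted wealth $dX_j=\sigma u_j\,dR$. The investor cares about $Z_j:=X_j-\lambda_j(X_1+X_2)/2$, where $\lambda_1\in(0,1)$ and $\lambda_2\in[0,1)$. The leader samples $u_1$ at the dates $t_k:=kh$, $0\le k<n$, where $h:=T/n$, and holds it until $t_{k+1}$. The follower trades continuously, in the filtration $\{\mathcal G_t\}$ generated by $S$ and $u_1$.

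\subsection{Objectives of the Two Investors}
Conditionally on their current information, the follower and the leader (at date $t_k$) evaluate
\[
\E[Z_2(T)]-\frac{\gamma_2}2\Var[Z_2(T)],\qquad
\E_\pm\Big[Z_1(T)+\lambda_0h\sum_{j\ge k}H(\Pi_{t_j})\Big]-\frac{\gamma_1}2\Var_\pm[Z_1(T)],
\]
respectively. Here $\lambda_0,\gamma_1,\gamma_2>0$, $\Pi_{t_j}$ is the density from which $u_1(t_j)$ is drawn, and $H(\nu):=-\int\nu\log\nu$. Recall \eqref{alpharho}, and set
\[
\delta:=\theta_+-\theta_-,\quad \bar\theta:=\frac{\theta_++\theta_-}2,\quad \Theta:=\theta_+^2-\theta_-^2,\quad \theta(q):=\theta_-+\delta q,
\]
\[
\eta:=(\lambda_0\gamma_1)^{-1/2},\quad \kappa:=2\alpha\rho=\rho\eta\delta,\quad c:=e^{-\alpha^2/2},\quad \beta:=e^{\alpha^2/2}-1 .
\]
We replace $u_1$ and $u_2$ by the normalized controls
\[
a:=\eta\gamma_1\sigma\,\frac{2-\lambda_1-\lambda_2}{2-\lambda_2}\,u_1-\eta\bar\theta-\rho\eta\theta_-,\qquad
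\xi:=\gamma_2\sigma\Big[\Big(1-\frac{\lambda_2}2\Big)u_2-\frac{\lambda_2}2u_1\Big].
\]
Then $\gamma_2\,dZ_2=\xi\,dR$ and $\eta\gamma_1\,dZ_1=w\,dR$, where
\begin{equation}\label{w}
w:=\eta\bar\theta+a-\rho\eta(\xi-\theta_-)
\end{equation}
is the leader's \emph{net exposure}. Up to positive factors and additive terms that no control affects, the two objectives become
\begin{align}
J_2&=\E\Big[\int_t^T\xi\,dR\Big]-\frac12\Var\Big[\int_t^T\xi\,dR\Big],\label{J2}\\
J_1^\pm&=\E_\pm\Big[\eta\int_{t_k}^Tw\,dR+h\sum_{j\ge k}H(\nu_j)\Big]-\frac12\Var_\pm\Big[\int_{t_k}^Tw\,dR\Big],\label{J1}
\end{align}
where $\nu_j$ is the density from which the normalized trade $a_j$ is drawn at $t_j$.

\subsection{Learning from Trades}
A \emph{stationary policy} is a pair $\pi=(\pi_+,\pi_-)$ of Borel functions on $(0,1)\times\R$ such that each $\pi_\pm(q,\cdot)$ is a positive continuous density with finite second moment. Type $\pm$ draws her trade from $\pi_\pm(q,\cdot)$ when the follower's belief is $q$. The policy does not depend on the grid. The belief $Q(t):=\P(\mu=\mu_+\mid\mathcal G_t)$ starts from $Q(0-)=p$ and jumps at the trading dates by Bayes' rule,
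\[
Q(t_k)=\B(Q(t_k-),a_k),\qquad \B(q,a):=\frac{q\pi_+(q,a)}{q\pi_+(q,a)+(1-q)\pi_-(q,a)} .
\]
Between these dates, $d\logit Q=\delta\,(dR-\bar\theta\,dt)$, where $\logit q:=\log\frac q{1-q}$. Since the densities are positive, no trade is off the equilibrium path.

Suppose that the follower uses a feedback strategy $\xi(t,Q(t))$. Let $\Gamma_k^\pm(q)$ be the supremum of the increase in \eqref{J1} that type $\pm$ obtains, given $Q(t_k-)=q$, by drawing $a_k$ from another density with finite second moment. Her later selves keep using $\pi$, and the follower keeps using $\B$ and $\xi$.

\begin{definition}\label{def:eq}
A stationary policy $\pi$ and bounded feedback strategies $\xi^n$ form a Bayesian Stackelberg equilibrium if there is $C>0$ such that the following hold for all large $n$.
\begin{itemize}
\item[(i)] For all $(t,q)\in[0,T)\times(0,1)$ and $v\in\R$, given $Q(t)=q$, replacing $\xi^n$ by $v$ on $[t,t+\eps)$ raises \eqref{J2} by at most $o(\eps)$ as $\eps\downarrow0$.
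\item[(ii)] For both types and all $k<n$, $\E_\pm[\Gamma_k^\pm(Q(t_k-))]\le Ch^{3/2}$.
\end{itemize}
\end{definition}

Condition (i) is the usual notion of intrapersonal equilibrium \cite{BKM}. Condition (ii), read with an outer expectation if need be, adapts \cite[Definition 2.7]{HZ}.

A follower who expects to learn $\mu$ very soon will turn out to demand $\xi\approx\theta_-+\delta U(t,Q)$, where
\[
U(t,q):=q-(T-t)\,\Theta\,q(1-q),\qquad U(q):=U(0,q).
\]
The second term is a hedging demand of the kind found in \cite{BC,HS}. Our standing assumption is
\begin{equation}\label{ass}
T|\Theta|<1,\qquad\hbox{so that}\quad 0<1-T|\Theta|\le U'\le2\quad\hbox{on }[0,1].
\end{equation}
It holds for every horizon if $\theta_+=-\theta_-$, in which case $U(q)=q$.

\begin{remark}\label{rem:gauss}
One observed trade multiplies the expectation of $\sqrt{Q(1-Q)}$ by $\int\sqrt{\pi_+\pi_-}\,da$, and observing the stock cannot increase it. Under the Gaussian policy of \cite[Theorem 4.2]{HZ}, given the stock path, the two types draw $a$ from normal laws with variance $1$ and means $2\alpha$ apart. The factor is then $c$, so a Bayesian observer has $h^{-1}\E\int_0^TQ(1-Q)\,dt\le\frac14\sum_{k\ge1}c^k=1/(4\beta)$, whatever $\rho$ is.
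\end{remark}

\section{The Idealized Case of High-Frequency Trading}\label{sec:HF}
To first order in $h$, an exposure $w$ held for one period contributes $-\frac h2(w-\eta\theta_\pm)^2$ to \eqref{J1}, up to a constant. If $\xi=\theta_-+\delta U(Q)$, then $w-\eta\theta_\pm=a-\kappa U(Q)\mp\alpha$ by \eqref{w}. This suggests a game with infinitely many trades, no news from the stock, beliefs $q_0=p$ and $q_{k+1}=\B(q_k,a_k)$, and reward per trade
\begin{equation}\label{reward}
\mathcal R_\pm(q;\nu):=H(\nu)+\int\log\varphi\big(a-\kappa U(\B(q,a))\mp\alpha\big)\,\nu(a)\,da,
\end{equation}
where $\varphi$ is the standard normal density. We take this as the definition of the \emph{high-frequency game}; Section~\ref{sec:grid} makes its link with Definition~\ref{def:eq} rigorous. If the belief ignores trades, as it does in \cite{HZ} or after $\mu$ is disclosed, the largest possible reward is $0$.

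\begin{definition}\label{def:HF}
A stationary policy $\pi$ is a high-frequency equilibrium if there are bounded continuous $V_\pm:(0,1)\to\R$ such that, for all $q$,
\[
V_\pm(q)=\max_\nu\Big\{\mathcal R_\pm(q;\nu)+\int V_\pm(\B(q,a))\,\nu(a)\,da\Big\},
\]
where the maximum over densities with finite second moment is attained at $\pi_\pm(q,\cdot)$.
\end{definition}

We begin with a limit on concealment that needs no equilibrium condition. Write $\Ent(q):=-q\log q-(1-q)\log(1-q)$.

\begin{lemma}\label{lem:info}
In the high-frequency game, let the two types draw their trades from any history-dependent densities with finite second moments. Let $q_k$ be the resulting posterior and $\mathcal R_k$ the reward \eqref{reward} of the true type at trade $k$. There is $C$, depending only on $\alpha$, such that for all $N$,
\[
\sum_{k<N}\E\Big[\mathcal R_k+\frac1C\,q_k(1-q_k)\Big]\le C(1+\kappa)^2\Ent(p).
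\]
In particular, $\sum_k\E[q_k(1-q_k)]\le C^2(1+\kappa)^2\Ent(p)$ whenever $\limsup_N\sum_{k<N}\E[\mathcal R_k]\ge0$.
\end{lemma}

To find the equilibria, we index beliefs by a new coordinate $y\in\R$, whose increments will be the leader's centered net exposures $w-\eta\bar\theta$.

\begin{definition}\label{def:profile}
Given $\psi_\pm\in C^1(\R)$, bounded and bounded below by a positive constant, set
\[
F_\pm(y):=e^{\pm\alpha y}\psi_\pm(y),\qquad F:=F_++F_-,\qquad \q:=F_+/F,\qquad m:=1+\kappa\,(U\circ\q)'.
\]
We call $(\psi_+,\psi_-)$ a profile if $\q$ is strictly increasing and
\begin{equation}\label{conv}
F_\pm=c\,\varphi*(F_\pm\,m).
\end{equation}
\end{definition}

For a profile, $\q$ maps $\R$ onto $(0,1)$. Every pair $(q,a)$ can thus be written uniquely as $q=\q(y)$ and $a=x-y+\kappa U(\q(x))$. The \emph{induced policy} is
\begin{equation}\label{policy}
\pi_\pm(q,a):=\varphi(x-y\mp\alpha)\frac{\psi_\pm(x)}{\psi_\pm(y)}=c\,\varphi(x-y)\frac{F_\pm(x)}{F_\pm(y)} .
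\end{equation}
As $da=m(x)\,dx$, these are densities by \eqref{conv}, and Bayes' rule gives $\B(q,a)=\q(x)$. With $V_\pm(\q(y)):=\log\psi_\pm(y)$, the first form of \eqref{policy} yields
\begin{equation}\label{gibbs}
\mathcal R_\pm(q;\nu)+\int V_\pm(\B(q,a))\,\nu(a)\,da=V_\pm(q)-\KL\big(\nu\,\|\,\pi_\pm(q,\cdot)\big),
\end{equation}
where $\KL$ is relative entropy. Moreover, $q_k=\q(Y_k)$ for a Markov chain $Y$. Its transition densities, given the type and unconditionally, are
\[
P_\pm(y,x):=c\,\varphi(x-y)\frac{F_\pm(x)m(x)}{F_\pm(y)},\qquad P(y,x):=c\,\varphi(x-y)\frac{F(x)m(x)}{F(y)} .
\]
Let $\g_\pm$ denote the sum over $k\ge1$ of the normal densities with mean $\pm k\alpha$ and variance $k$.

\begin{lemma}\label{lem:est}
Every profile has the following properties.
\begin{itemize}
\item[(i)] $|F_\pm'|\le CF_\pm$, $1\le m\le C$, and $0<\kappa\q'\le C$, where $C$ depends only on $\alpha$ and $T\Theta$.
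\item[(ii)] After replacing $F_\pm$ by $\lambda F_\pm(\cdot+z)$ for suitable $\lambda>0$ and $z\in\R$, which does not change \eqref{policy}, the profile is \emph{normalized}, meaning that
\begin{equation}\label{green}
\psi_\pm(y)=1+\int\g_\pm(x-y)\,\psi_\pm(x)\,(m(x)-1)\,dx .
\end{equation}
\item[(iii)] For a normalized profile, let $\ell:=\logit\q$, $\Phi:=\log\psi_+$, and $\omega(y):=1\wedge e^{-\alpha y}$. There are $C$ and $\bb\in(0,1)$, depending on the profile, such that
\begin{gather*}
C^{-1}\le\frac{P_\pm(y,x)}{\varphi(x-y\mp\alpha)}\le C,\qquad |\ell(y)-2\alpha y|\le C,\qquad C^{-1}\le\ell'\le C,\\
\int\sqrt{P_+(y,x)P_-(y,x)}\,dx\le\bb,\qquad |\Phi|+|\Phi'|+|\Phi''|\le C\omega .
\end{gather*}
The last bound also holds for $\log\psi_-$, with $\omega(-y)$ in place of $\omega(y)$.
\item[(iv)] For a normalized profile, $V_\pm\ge0$, and for every prior $p$,
\[
pV_+(p)+(1-p)V_-(p)+\sum_{k\ge0}\E[q_k(1-q_k)]\le C(1+\kappa)^2\Ent(p),
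\]
where $C$ depends only on $\alpha$.
\end{itemize}
\end{lemma}

Part (iv) supplies the a priori bound for a fixed-point argument that needs no smallness of $\kappa$.

\begin{lemma}\label{lem:exist}
A profile exists for every $\kappa>0$.
\end{lemma}

\begin{theorem}\label{thm:HF}
Assume \eqref{ass}. The high-frequency equilibria are exactly the policies \eqref{policy} induced by profiles. In particular, a high-frequency equilibrium exists.
\end{theorem}

\begin{proof}
An induced policy is an equilibrium by \eqref{gibbs}, and Lemma~\ref{lem:exist} provides one. Conversely, let $\pi$ be an equilibrium. The Gibbs variational principle and continuity in $a$ give, with $\B=\B(q,a)$,
\begin{equation}\label{gibbs2}
\pi_\pm(q,a)=\varphi\big(a-\kappa U(\B)\mp\alpha\big)\,e^{V_\pm(\B)-V_\pm(q)} .
\end{equation}
Put $\y(q):=[\logit q-V_+(q)+V_-(q)]/(2\alpha)$ and $M:=\y+\kappa U$. Both functions are continuous and tend to $-\infty$ at $0$ and to $+\infty$ at $1$. By \eqref{gibbs2}, Bayes' rule reads $M(\B(q,a))=a+\y(q)$. Hence the continuous map $\B(q,\cdot)$ is an increasing bijection from $\R$ onto $(0,1)$, and $M$ is strictly increasing. Integrating \eqref{gibbs2} in $a$ gives $e^{V_\pm(q)}=\psi_\pm(\y(q))$ for the smooth functions
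\[
\psi_\pm(y):=\int_0^1\varphi(\y(b)-y\mp\alpha)\,e^{V_\pm(b)}\,dM(b).
\]
The definition of $\y$ now says that $\q(\y(q))=q$. Thus $\y$ is injective, hence increasing, and $\q$ is its inverse. Substituting $b=\q(x)$ gives \eqref{conv}, and \eqref{gibbs2} becomes \eqref{policy}.
\end{proof}

\section{Finding a Bayesian Stackelberg Equilibrium}\label{sec:grid}
Fix a normalized profile, and let the leader use the induced policy on the grid of mesh $h$. Constants in this section may depend on the profile and the model parameters, but not on $n$.

\subsection{The Follower's Problem}
\begin{lemma}\label{lem:follower}
For all large $n$, there is a feedback strategy $\xi^n$ that satisfies Definition~\ref{def:eq} (i) and
\begin{equation}\label{xi}
|\xi^n(t,q)-\theta_--\delta U(t,q)|\le Ch\sqrt{q(1-q)}\qquad\hbox{on }[0,T)\times(0,1).
\end{equation}
\end{lemma}

\subsection{The Leader's Problem}
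The high-frequency game omits news from the stock, the dependence of $U(t,q)$ on $t$, the terminal date, and the variance of future expected gains. The next lemma bounds all four effects. Write $y^-:=\max\{-y,0\}$ and $\Lambda(y):=\log(1+e^{-\alpha y/2})$.

\begin{lemma}\label{lem:leader}
Let the follower use $\xi^n$. For all large $n$, all $k<n$, and all $y\in\R$,
\begin{equation}\label{gain}
\Gamma_k^+(\q(y))\le Ch\Big[\sqrt h\,(1+y^-)^2+\tau_k\Lambda(y)\Big],\qquad \tau_k:=|\Theta|\,t_k+\frac1{n-k}.
\end{equation}
The same bound holds for $\Gamma_k^-(\q(y))$, with $-y$ in place of $y$ on the right-hand side.
\end{lemma}

\begin{theorem}\label{thm:grid}
Assume \eqref{ass}. Every high-frequency equilibrium $\pi$ forms, together with the strategies $\xi^n$ of Lemma~\ref{lem:follower}, a Bayesian Stackelberg equilibrium (Definition~\ref{def:eq}). As $h\to0$, the finite-dimensional laws of $(Q(t_k))_{k\ge0}$ converge to those of $(q_{k+1})_{k\ge0}$, and
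\begin{equation}\label{N}
\frac1h\,\E\int_0^TQ(1-Q)\,dt\ \longrightarrow\ \mathcal N:=\sum_{k\ge1}\E[q_k(1-q_k)]\le C_\alpha(1+\rho)^2\Ent(p),
\end{equation}
where $C_\alpha$ depends only on $\alpha$.
\end{theorem}

\begin{proof}
Let $Y(t):=\q^{-1}(Q(t))$. For type $+$, the process $\sqrt{(1-Q)/Q}$ is a supermartingale between trading dates, and each trade multiplies its conditional expectation by $\int\sqrt{P_+P_-}\le\bb$. By Lemma~\ref{lem:est} (iii), $\E_+[e^{-\alpha Y(t_k-)}]\le C\bb^k$. Thus $(1+Y(t_k-)^-)^2$ has bounded mean, and $\E_+[\Lambda(Y(t_k-))]\le C\bb^{k/2}$. Since $\tau_k\le C(k+1)h$, \eqref{gain} gives Definition~\ref{def:eq} (ii). Type $-$ is symmetric.

The law $P(y,\cdot)$ is continuous in $y$, and $Y(t_{k+1}-)-Y(t_k)\to0$ in probability. This gives the convergence of laws. Finally, $\E[Q(t)(1-Q(t))]\le\bb^k$ for $t\ge t_k$, as in Remark~\ref{rem:gauss}. Hence \eqref{N} follows from dominated convergence and Lemma~\ref{lem:est} (iv).
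\end{proof}

\begin{remark}\label{rem:notion}
By \eqref{gain}, the gain is $O(h^{3/2})$ uniformly over $t_k\le\sqrt h$ and compact sets of beliefs, a window that covers the period in which the secret is lost. If $\theta_+=-\theta_-$, it is $O(h^{3/2})$ uniformly on compact subsets of $[0,T)\times(0,1)$. We do not claim uniformity over all dates and beliefs, which \cite{HZ} obtains for a follower who ignores the information in trades. Nor do we claim that profiles are unique, or that exact equilibria on finite grids converge to them.
\end{remark}

\section{The Lifetime of the Secret}\label{sec:life}
We now let $\rho\to\infty$ with $\alpha$, $U$, and $p$ fixed, as happens when $\gamma_2\to0$. Equation \eqref{conv} is nonlocal, and its solutions could a priori oscillate on the scale of a single trade, which would affect the speed of learning. The key lemma excludes this. For a profile, define $\mathsf e\ge0$ by
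\[
\mathsf e(y)^2:=\int\Big(\frac{P(y,x)}{\varphi(x-y)}-1\Big)^2\varphi(x-y)\,dx+\int\Big(\kappa U'(\q(y))\big(\q(x)-\q(y)\big)-\beta(x-y)\Big)^2P(y,x)\,dx .
\]

\begin{lemma}\label{lem:rigid}
For $\eps\in(0,1/2)$ there is $C$, depending only on $\alpha$, $T\Theta$, and $\eps$, such that every profile with $\kappa\ge C$ satisfies
\[
\E\sum_{k\ge0}1_{\{\eps\le q_k\le1-\eps\}}\,\mathsf e(Y_k)\le C\kappa^{3/2}.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Assume \eqref{ass}, fix $\alpha$, $U$, and $p$, and choose any high-frequency equilibrium for each $\rho$. Let $L:=\big(2\alpha\rho/(e^{\alpha^2/2}-1)\big)^2$. The following hold as $\rho\to\infty$.
\begin{itemize}
\item[(i)] The process $(q_{\lfloor Ls\rfloor})_{s\ge0}$ converges in law, in the Skorokhod space, to the diffusion
\[
d\overline Q=\frac{d\overline W}{U'(\overline Q)},\qquad \overline Q(0)=p,
\]
absorbed at $0$ and $1$, where $\overline W$ is a Brownian motion.
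\item[(ii)] $\displaystyle \frac{\mathcal N}{L}\to2\int_0^1(p\wedge z-pz)\,z(1-z)\,U'(z)^2\,dz$. If $\theta_+=-\theta_-$, this is \eqref{headline}.
\item[(iii)] The two types pool: for every $\eps\in(0,1/2)$,
\[
\frac1L\,\E\sum_{k\ge0}1_{\{\eps\le q_k\le1-\eps\}}\int|P_\pm(Y_k,Y_k+z)-\varphi(z)|\,dz=O(\rho^{-1/2}).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Note that $L=\kappa^2/\beta^2$. By Lemma~\ref{lem:est} (i), the increments of the martingale $(q_k)$ have conditional fourth moments $O(\kappa^{-4})$. Burkholder's inequality gives $\E|q_{k+j}-q_k|^4\le Cj^2\kappa^{-4}$. The rescaled processes are therefore tight, and every limit is a continuous $[0,1]$-valued martingale, which must stay at $0$ or $1$ once it gets there.

Let $v(y):=\int(\q(x)-\q(y))^2P(y,x)\,dx$. By the Cauchy--Schwarz inequality, the first term of $\mathsf e^2$ gives $|\int(x-y)^2P(y,x)\,dx-1|\le C\mathsf e(y)$. The second term then gives $|\kappa^2U'(\q(y))^2v(y)-\beta^2|\le C\mathsf e(y)$. For $f\in C_c^\infty(0,1)$, Taylor's formula yields
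\[
\E[f(q_{k+1})-f(q_k)\mid Y_k]=\frac{f''(q_k)}{2L\,U'(q_k)^2}+O\big(\kappa^{-2}|f''(q_k)|\,\mathsf e(Y_k)+\kappa^{-3}\big).
\]
By Lemma~\ref{lem:rigid}, the errors over $O(L)$ steps add up to $O(\kappa^{-1/2})$ in $L^1$. Every limit thus solves the martingale problem for $\frac12(U')^{-2}\partial_{qq}$ up to its exit from $(0,1)$, and this determines its law.

(ii) By (i), $L^{-1}\sum_{k<Ls}\E[q_k(1-q_k)]\to\E\int_0^s\overline Q(1-\overline Q)\,dt$ for each $s$. By the Markov property and Lemma~\ref{lem:est} (iv), the rest of the sum, divided by $L$, is at most $C\,\E[\Ent(q_{\lfloor Ls\rfloor})]$. This bound converges to $C\,\E[\Ent(\overline Q(s))]$, which vanishes as $s\to\infty$. Hence $\mathcal N/L\to\E\int_0^\infty\overline Q(1-\overline Q)\,dt$, and the Green function of $\overline Q$ gives the stated integral.

(iii) We have $P_+(y,x)/P(y,x)=\q(x)/\q(y)$, and similarly for $P_-$. So each integral in the sum is at most $\mathsf e(Y_k)+C/(\eps\kappa)$. The expected number of nonzero terms is $O(\kappa^2)$ by Lemma~\ref{lem:est} (iv), and Lemma~\ref{lem:rigid} completes the proof.
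\end{proof}

The constant in $L$ has an economic meaning. By (iii), while the follower is undecided, both types center their net exposure at the midpoint $\eta\bar\theta$ of their ideal exposures $\eta\bar\theta\pm\alpha$. This costs each of them $\alpha^2/2$ per trade. By Lemma~\ref{lem:rigid}, the follower's reaction is about $\beta$ times the leader's net noise, so she can make her trades $1+\beta$ times as dispersed at no extra risk. This earns her $\log(1+\beta)=\alpha^2/2$ in entropy. The follower thus learns at exactly the speed at which his reaction pays for her disguise. A larger follower produces this reaction with a smaller change of belief, of order $1/\rho$, and a martingale with such steps needs of order $\rho^2$ trades to reach the truth.

\appendix
\section{Proofs}\label{app}
The value of $C$ may change from line to line.

\subsection{Proof of Lemma~\ref{lem:info}}
Consider one trade, with prior $q$, densities $\nu_\pm$, mixture $\bar\nu:=q\nu_++(1-q)\nu_-$, and posterior $q'=q\nu_+/\bar\nu$. Put $x:=a-\kappa U(q)$ and $d:=\kappa(U(q')-U(q))$. Let $K_\pm$ be the relative entropy of $\nu_\pm$ with respect to $\varphi(x\mp\alpha)$, and let $\mathsf h:=\|\sqrt{\nu_+}-\sqrt{\nu_-}\|_2$. We may assume that $K:=K_++K_-$ is finite, since otherwise the expected reward is $-\infty$. Then
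\[
\mathcal R_\pm=-K_\pm+\int\big[(x\mp\alpha)d-d^2/2\big]\nu_\pm\,da .
\]
As $|d|\le2\kappa|q'-q|$ and $|q'-q|\,\bar\nu=q(1-q)|\nu_+-\nu_-|$, we get
\begin{equation}\label{exante}
q\mathcal R_++(1-q)\mathcal R_-\le q(1-q)\Big[-K+2\kappa\int(|x|+\alpha)|\nu_+-\nu_-|\,da\Big].
\end{equation}
The Gibbs variational principle, applied to $(x\mp\alpha)^2/4$, gives $\int(x\mp\alpha)^2\nu_\pm\le4K_\pm+2\log2$. By the Cauchy--Schwarz inequality, the integral in \eqref{exante} is at most $C\mathsf h\sqrt{1+K}$.

Recall that $\|\sqrt\nu-\sqrt{\nu'}\|_2^2\le\KL(\nu\|\nu')$. The triangle inequality then gives $\sqrt{2(1-c)}\le\mathsf h+\sqrt{K_+}+\sqrt{K_-}$, so that $1\le C(\mathsf h^2+K)$. The bracket in \eqref{exante} is therefore at most
\[
-K+C\kappa\mathsf h(\mathsf h+\sqrt K)\le-K/2+C(1+\kappa)^2\mathsf h^2\le-1/C+C(1+\kappa)^2\mathsf h^2 .
\]
Finally,
\begin{align*}
\Ent(q)-\E[\Ent(q')]&=q\KL(\nu_+\|\bar\nu)+(1-q)\KL(\nu_-\|\bar\nu)\\
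&\ge q\|\sqrt{\nu_+}-\sqrt{\bar\nu}\|_2^2+(1-q)\|\sqrt{\nu_-}-\sqrt{\bar\nu}\|_2^2\ \ge\ q(1-q)\mathsf h^2 .
\end{align*}
Insert the last two displays in \eqref{exante}, take expectations, and sum over the trades. \qed

\subsection{Proof of Lemma~\ref{lem:est}}
(i) By \eqref{conv}, $e^{y^2/2}F_\pm(y)$ is a Laplace transform, hence log-convex. With $s:=F_\pm'(y)/F_\pm(y)$, this gives $F_\pm(y+z)\ge F_\pm(y)e^{sz-z^2/2}$. Substituting in \eqref{conv} and using $m\ge1$, we obtain
\[
1\ge c\int\varphi(z)e^{sz-z^2/2}m(y+z)\,dz\ge\frac c{\sqrt2}\,e^{s^2/4}.
\]
Thus $|s|\le C$, and then $\int_y^{y+1}m\le C$ by the first inequality. In view of \eqref{ass}, $\kappa|\q(x)-\q(y)|\le C(1+|x-y|)$. Now $\q(y)=\int P(y,x)\q(x)\,dx$ and $\partial_yP(y,x)=P(y,x)\,(x-y-F'(y)/F(y))$, so
\begin{equation}\label{qprime}
\q'(y)=\int P(y,x)\,(x-y)\,(\q(x)-\q(y))\,dx .
\end{equation}
The bounds just found give $0<\kappa\q'\le C$, and hence $m\le C$. We record the consequence
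\begin{equation}\label{kernel}
C^{-1}e^{-C|z|}\varphi(z)\le P(y,y+z)\le Ce^{C|z|}\varphi(z).
\end{equation}

(ii) The function $\g_+$ is the convolution of $\varphi(\cdot-\alpha)$ with the renewal measure of a random walk with drift $\alpha$. By renewal theory \cite[Chapter XI]{Feller}, this measure gives uniformly bounded mass to unit intervals, and $\g_+(z)\to1/\alpha$ as $z\to\infty$. Also, $\g_-(z)=\g_+(-z)=e^{-2\alpha z}\g_+(z)$. Hence there are $C_\g,c_\g>0$ with
\begin{equation}\label{gbounds}
|\g_\pm|,|\g_\pm'|,|\g_\pm''|\le C_\g,\qquad \g_+(z)\le C_\g e^{\alpha z},\qquad \g_+\ge c_\g\ \hbox{ on }[0,\infty).
\end{equation}
Let $\mathcal K_\pm f(y):=\int\varphi(x-y\mp\alpha)f(x)\,dx$, so that \eqref{conv} reads $\psi_\pm=\mathcal K_\pm(\psi_\pm m)$. As $m-1$ is integrable, $\psi_\pm$ minus the integral in \eqref{green} is bounded, continuous, and fixed by $\mathcal K_\pm$. By the Choquet--Deny theorem \cite[Chapter XI]{Feller}, such a function is constant. The integral vanishes as $y\to\pm\infty$, so the constant is positive. The replacement in (ii) multiplies the two constants by $\lambda e^{\pm\alpha z}$, and we can make both equal to $1$.

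(iii) The first two bounds, and $\ell'\le C$, follow from (i) and the bounds on $\psi_\pm$. The ratio $P_+(y,x)/P_-(y,x)=e^{\ell(x)-\ell(y)}$ increases in $x$. It is at most $1$ for $x\le y$, and at least $4$ for $x\ge y+A$, where $A$ does not depend on $y$. Both half-lines have $P_-(y,\cdot)$-mass bounded away from zero. This gives $\bb<1$. It also bounds $\ell'$ from below, because $\ell'(y)=\int x\,(P_+-P_-)(y,x)\,dx$ is the covariance of $x$ and this ratio under $P_-(y,\cdot)$.

Next, $m-1=\kappa U'(\q)\,\q(1-\q)\,\ell'\le Ce^{-2\alpha|y|}$. By \eqref{green} and \eqref{gbounds}, $0\le\psi_+-1\le C\omega$, and so $0\le\psi_+m-1\le C\omega$. Differentiating the kernel in $\psi_+-1=\mathcal K_+(\psi_+m-1)$ gives $|\psi_+'|+|\psi_+''|\le C\omega$. The bound on $\Phi$ follows, and $\psi_-$ is treated symmetrically.

(iv) We have $V_\pm\ge0$ by \eqref{green}. For type $+$, each trade multiplies the conditional mean of $\sqrt{(1-q_k)/q_k}$ by at most $\bb$. Thus $\E_+[V_+(q_N)]\to0$ by (iii), and likewise for type $-$. Summing \eqref{gibbs} with $\nu=\pi_\pm$ shows that $\sum_{k<N}\E[\mathcal R_k]\to pV_+(p)+(1-p)V_-(p)$. Now apply Lemma~\ref{lem:info}. \qed

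\subsection{Proof of Lemma~\ref{lem:exist}}
{\bf Step 1:} An a priori bound. Take a normalized profile for any parameter in $(0,\kappa]$, and put $f_\pm:=\psi_\pm(m-1)$. Choose $q_*\in(0,1)$ with $\kappa C_\g U(q_*)\le1/2$, and let $y_*:=\q^{-1}(q_*)$. By Lemma~\ref{lem:est} (iv), $\log\psi_+(y_*)\le C(1+\kappa)^2/q_*$. By \eqref{green} and \eqref{gbounds},
\[
c_\g\int_{y_*}^\infty f_+\le\psi_+(y_*),\qquad \int_{-\infty}^{y_*}f_+\le\kappa U(q_*)\sup\psi_+\le\frac1{2C_\g}+\frac12\int f_+ .
\]
This bounds $\int f_+$, and $\int f_-$ is bounded symmetrically. Hence $\int(f_++f_-)\le A_0$, where $A_0$ depends only on $\alpha$, $U$, and $\kappa$.

{\bf Step 2:} A truncated fixed point. Fix $A>A_0$. Let $\mathcal C$ be the set of pairs $\psi_\pm\in C^1(\R)$ with $1\le\psi_\pm\le1+AC_\g$ whose derivatives are bounded by $AC_\g$ and are $AC_\g$-Lipschitz. It is convex and compact in $C^1_{\rm loc}(\R)^2$. For $\psi\in\mathcal C$, define $\q$ as in Definition~\ref{def:profile}, and set
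\[
\tilde f_\pm:=\kappa\psi_\pm|(U\circ\q)'|,\qquad \tau:=1\wedge\frac{A}{\int(\tilde f_++\tilde f_-)},\qquad (\mathcal T\psi)_\pm(y):=1+\tau\int\g_\pm(x-y)\tilde f_\pm(x)\,dx .
\]
By \eqref{gbounds}, $\mathcal T$ maps $\mathcal C$ into itself. It is continuous by dominated convergence, since $\tilde f_\pm(x)\le Ce^{-2\alpha|x|}$ uniformly on $\mathcal C$. The Schauder--Tychonoff theorem gives a fixed point. It satisfies \eqref{conv} with $m=1+\tau\kappa|(U\circ\q)'|$.

{\bf Step 3:} Removing the absolute value and the truncation. Define $P$ using this $m$. Differentiating $\q(y)=\int P(y,x)\q(x)\,dx$ gives
\[
\q'(y)=\int\mathsf k(y,z)\,\q'(z)\,dz,\qquad \mathsf k(y,z):=\partial_y\int_z^\infty P(y,x)\,dx .
\]
The kernel $\mathsf k(y,z)$ is the covariance of $x$ and $1_{\{x>z\}}$ under $P(y,\cdot)$, so it is positive. Also, $\int\mathsf k(y,z)\,dy\le1$. If $\q'$ took both signs, we would obtain $\int|\q'|<\int|\q'|<\infty$. Since $\q$ runs from $0$ to $1$, it follows that $\q'>0$. The fixed point is thus a normalized profile with parameter $\tau\kappa$. If $\tau<1$, then $\int(f_++f_-)=A>A_0$, contradicting Step 1. Hence $\tau=1$. \qed

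\subsection{Proof of Lemma~\ref{lem:follower}}
We regard functions of $q$ as functions of $l=\logit q$. Let $\mathcal S_s$ be the Gaussian semigroup generated by $\mathcal L:=-\delta\bar\theta\,\partial_l+\frac12\delta^2\partial_{ll}$, and let $\mathcal Pg(\ell(y)):=\int P(y,x)g(\ell(x))\,dx$. We look for $g$ with
\begin{equation}\label{gpde}
\partial_tg+\mathcal Lg+\theta(q)^2=0\ \hbox{ on }[t_k,t_{k+1}),\qquad g(t_k-)=\mathcal Pg(t_k),\qquad g(T-)=0 .
\end{equation}
Write $g=(T-t)(\theta_-^2+\Theta q)+\hat g$. We have $\mathcal Pq=q$ and $\mathcal Lq=-\delta q(1-q)\theta(q)$. Hence \eqref{gpde} holds if we define $\hat g$ backward by $\hat g(T-)=0$, $\hat g(t_k-)=\mathcal P\hat g(t_k)$, and
\[
\hat g(t)=\mathcal S_{t_{k+1}-t}\,\hat g(t_{k+1}-)+\int_t^{t_{k+1}}\mathcal S_{s-t}\,b(s)\,ds,\qquad b:=-\delta q(1-q)\big[\delta+(T-t)\Theta\,\theta(q)\big].
\]
Let $f:=\sqrt{q(1-q)}$. Then $|b|+|\partial_lb|\le Cf$ and $\mathcal Pf\le\bb f$. Since $f(l+z)\le e^{|z|/2}f(l)$, also $\mathcal S_sf\le(1+C\sqrt h)f$ for $s\le h$. For small $h$, a geometric series gives $|\hat g|\le Chf$. The formula for $\partial_yP$ and Lemma~\ref{lem:est} (iii) then give $|\partial_l\hat g(t_k-)|\le Chf$. As $\mathcal S_s$ commutes with $\partial_l$, this bound holds at all times. Therefore $\xi^n:=\theta(q)-\delta\,\partial_lg=\theta_-+\delta U(t,q)-\delta\,\partial_l\hat g$ satisfies \eqref{xi}.

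Let $\widehat W:=R-\int\theta(Q)\,dt$ be the follower's innovation Brownian motion. By It\^o's formula and \eqref{gpde}, $dg+\xi^n\,dR=\theta(Q)\,d\widehat W$ between trading dates, while the jumps of $g$ have conditional mean zero. Hence $g(t,\logit Q(t))=\E[\int_t^T\xi^n\,dR\mid\mathcal G_t]$.

Suppose that $(t,t+\eps]$ contains no grid point. A deviation to $v$ affects neither $Q$ nor the later values of $\xi^n$. It adds $\Delta:=\int_t^{t+\eps}(v-\xi^n)\,dR$ to the follower's gain, and so changes \eqref{J2} by
\[
\E[\Delta]-\Cov\Big(\Delta,\int_t^{t+\eps}\theta(Q)\,d\widehat W\Big)-\frac12\Var[\Delta].
\]
By It\^o's isometry and the boundedness of the integrands, the covariance equals $\E[\Delta]+O(\eps^{3/2})$. The change is thus at most $O(\eps^{3/2})$. \qed

\subsection{Proof of Lemma~\ref{lem:leader}}
We treat type $+$ and drop it from the notation. Let $Y(t):=\q^{-1}(Q(t))$, with $Y(t_k-)=y$. The leader draws $a_k$ from a density $\nu$, which determines the law of $x:=Y(t_k)$. We may assume that $\KL(\nu\|\pi)<\infty$, where $\pi$ stands for $\pi_+(\q(y),\cdot)$, since otherwise $H(\nu)=-\infty$. Write $\E_x$ and $\|\cdot\|$ for the expectation and $L^2$-norm given $x$, and put
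\[
z:=x-y,\qquad \mathsf L:=1+|z|+y^-,\qquad \omega_j:=1\wedge\big(\bb^{(j-k)/2}e^{-\alpha x/2}\big).
\]

{\bf Step 1:} Basic estimates. The supermartingale argument in the proof of Theorem~\ref{thm:grid}, which does not use the present lemma, gives $\|\omega(Y(t))\|\le C\omega_j$ for $t\in[t_j,t_{j+1})$ and $j\ge k$. The same holds for $Y(t_{j+1}-)$. Moreover,
\begin{equation}\label{sums}
\sum_{j\ge k}\omega_j\le C\Lambda(x)\le C\mathsf L,\qquad \sum_{j\ge k}(j-k+1)\,\omega_j\le C\mathsf L^2 .
\end{equation}
Let $D_j:=Y(t_j)-Y(t_j-)-\alpha$, so that $D_k=z-\alpha$. For $j>k$, differentiating $\psi_+=\mathcal K_+(\psi_+m)$ shows that $D_j$ has conditional mean $\Phi'(Y(t_j-))$ and conditional variance $1+\Phi''(Y(t_j-))$. Both are bounded. By \eqref{w}, on $[t_j,t_{j+1})$,
\[
w=\eta\theta_++D_j+e,\qquad e(t):=\kappa U(0,Q(t_j))-\rho\eta\big(\xi^n(t,Q(t))-\theta_-\big).
\]
On this interval $dQ=\delta Q(1-Q)\,[dW+\delta(1-Q)\,dt]$, and $\sqrt{Q(1-Q)}\le C\omega(Y)$. Hence $\|Q(t)-Q(t_j)\|\le C\sqrt h\,\omega_j$. By \eqref{xi}, $e$ is bounded and
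\begin{equation}\label{ebound}
\|e(t)\|\le C\big(\sqrt h+|\Theta|t_{j+1}\big)\,\omega_j .
\end{equation}

{\bf Step 2:} Decomposing the objective. Let $N(t):=\int_{t_k}^tw\,dW$ and $I:=\int_{t_k}^T(w-\eta\theta_+)\,dt$. Then $\int_{t_k}^Tw\,dR$ equals $N(T)+\theta_+I$ plus a constant. Up to a term independent of $\nu$, \eqref{J1} therefore equals
\[
h\sum_{j\ge k}\E[H(\nu_j)]-\frac12\,\E\int_{t_k}^T(w-\eta\theta_+)^2dt-\theta_+\E[N(T)I]-\frac{\theta_+^2}2\Var[I].
\]
Applying \eqref{gibbs} at every date, we obtain
\begin{equation}\label{decomp}
\frac{J_1^+}h=\hbox{const}-\KL(\nu\|\pi)+\E_\nu[E_1+E_2+E_3]-\frac{\theta_+^2}{2h}\Var[I],
\end{equation}
where the constant does not depend on $\nu$ and
\begin{gather*}
E_1:=\sum_{j=k}^{n-2}\E_x\big[\Phi(Y(t_{j+1}-))-\Phi(Y(t_j))\big]-\E_x[\Phi(Y(t_{n-1}))],\\
E_2:=-\frac1h\sum_{j=k}^{n-1}\int_{t_j}^{t_{j+1}}\E_x\Big[D_je+\frac{e^2}2\Big]dt,\qquad E_3:=-\frac{\theta_+}h\,\E_x[N(T)I].
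\end{gather*}

{\bf Step 3:} Bounding the errors. Between two trades, $\logit Q$ receives an independent normal increment with mean $\delta^2h/2$ and variance $\delta^2h$. Since $\ell'\ge1/C$ and $|\Phi'|\le C\omega$, the $j$th summand of $E_1$ is $O(\sqrt h\,\omega_j)$. The last term of $E_1$ is at most $C\omega_{n-1}\le C\Lambda(x)/(n-k)$ in size, as $\omega_j$ is nonincreasing. For $E_2$, we use \eqref{ebound}, \eqref{sums}, and $t_{j+1}=t_k+(j-k+1)h$. With $\Psi:=\Lambda(x)+|z|\omega_k$, these estimates give
\[
|E_1|+|E_2|\le C\sqrt h\,\mathsf L^2+C\tau_k\Psi .
\]
Next, write $I=hD_k+I^\circ+\sum_{j=k}^{n-1}I_j$, where
\[
I^\circ:=h\sum_{j=k+1}^{n-1}\big[D_j-\Phi'(Y(t_j-))\big],\qquad I_j:=\int_{t_j}^{t_{j+1}}e\,dt+h\,\Phi'(Y(t_{j+1}-))1_{\{j<n-1\}} .
\]
The sum $I^\circ$ is the terminal value of a pure-jump martingale, so it is orthogonal to $N(T)$. So is $hD_k$, which is constant given $x$. The variable $I_j$ is known at time $t_{j+1}$, with $\|I_j\|\le Ch\omega_j$. Also, $\|N(t_{j+1})\|\le C\sqrt h\,(|z|+\sqrt{j-k+1})$. Thus $|E_3|\le C\sqrt h\,\mathsf L^2$ by \eqref{sums}.

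Finally, $\E_x[I^\circ]=0$, $\|I^\circ\|\le C\sqrt h$, $\|I^\circ\|^2=h^2(n-1-k)+O(h^2\mathsf L)$, and $\|I-I^\circ\|\le Ch\mathsf L$. It follows that $|\Var[I]-h^2(n-1-k)|\le Ch^{3/2}\,\E_\nu[\mathsf L^2]$.

{\bf Step 4:} Optimizing over $\nu$. Let $\mathcal E:=C\sqrt h\,\mathsf L^2+C\tau_k\Psi$, a function of $x$. By Step 3 and \eqref{decomp}, applied to both $\nu$ and $\pi$,
\[
\frac{\Gamma_k^+(\q(y))}h\le\sup_\nu\big\{\E_\nu[\mathcal E]-\KL(\nu\|\pi)\big\}+\E_\pi[\mathcal E]\le2\log\E_\pi[e^{\mathcal E}]\le\log\E_\pi\big[e^{2C\sqrt h\,\mathsf L^2}\big]+\log\E_\pi\big[e^{2C\tau_k\Psi}\big].
\]
Under $\pi$, the density of $z$ is at most $C\varphi(z-\alpha)$. For small $h$, the first logarithm is thus at most $C\sqrt h\,(1+y^-)^2$. For the second, note that $\tau_k\le2$ and $\Psi\le C\mathsf L$. If $y<0$, it is at most $C\tau_k(1+y^-)\le C\tau_k\Lambda(y)$. If $y\ge0$, then also $\Psi\le Ce^{-\alpha y/2}e^{\alpha|z|}$, and the inequality $e^s-1\le se^s$ gives the bound $C\tau_ke^{-\alpha y/2}\le C\tau_k\Lambda(y)$. This proves \eqref{gain}. The proof for type $-$ is the same, with $\psi_-$ and $\omega(-\,\cdot)$. \qed

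\subsection{Proof of Lemma~\ref{lem:rigid}}
All constants in this proof are independent of $\kappa$ and of the profile. Put
\[
G:=Fm,\qquad \varpi:=FG,\qquad \mathsf J(y,x):=\varpi(y)P(y,x)=c\,\varphi(x-y)G(x)G(y).
\]
As $\mathsf J$ is symmetric, $Y$ is reversible with respect to $\varpi$. By Lemma~\ref{lem:est} (i), $\varpi(y+z)\le Ce^{C|z|}\varpi(y)$. We write $\Delta u:=u(x)-u(y)$, $\Delta y:=x-y$, and $\mathsf J[\Psi]:=\iint\mathsf J(y,x)\Psi(y,x)\,dy\,dx$. Steps 1 and 2 use the standard electrical view of reversible chains \cite{LP}, with $\q$ as the voltage.

{\bf Step 1:} A conserved flux. Since $\int\mathsf J(y,x)\,\Delta\q\,dx=0$ and $\mathsf J\,\Delta\q$ is antisymmetric, the flux $\iint_{y<z<x}\mathsf J\,\Delta\q\,dy\,dx$ does not depend on $z$. We multiply $F_\pm$ by a common constant so that it equals $1$; this changes neither $P$ nor $\q$. Integrating the flux against an integrable $u'(z)\ge0$ gives
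\begin{equation}\label{flux}
\mathsf J[\Delta\q\,\Delta u]=2\int u' .
\end{equation}
Keeping only $y\in[z-2,z-1]$ and $x\in[z+1,z+2]$ in the flux shows that $\varpi(z)(\q(z+1)-\q(z-1))\le C$. Hence $\varpi(z)|\q(z+t)-\q(z)|\le Ce^{C|t|}$. For a large constant $A$, the pairs with $x-y>A$ therefore carry at most half of the flux. The other pairs give $\varpi(z)(\q(z+A)-\q(z-A))\ge1/C$. By \eqref{qprime} and \eqref{kernel}, we conclude that $\varpi\q'\ge1/C$.

{\bf Step 2:} Occupation bounds. Fix $z$. The submartingale $|q_k-\q(z)|$ is bounded by $1$. Its conditional expected increment is twice the smaller of the conditional means of $(q_{k+1}-\q(z))^+$ and $(q_{k+1}-\q(z))^-$. By Step 1 and \eqref{kernel}, this is at least $1/(C\varpi(z))$ when $|Y_k-z|\le1$. So, from any starting point, the expected number of visits to $[z-1,z+1]$ is at most $C\varpi(z)$. Summing \eqref{kernel} over unit intervals gives $\E\sum_{k\ge0}P(Y_k,z)\le C\varpi(z)$. That is,
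\begin{equation}\label{occ}
\E\sum_{k\ge1}u(Y_k)\le C\int u\,\varpi\qquad\hbox{for all Borel }u\ge0 .
\end{equation}
Now take $u:=\q(1-\q)$ and $v:=u-Pu=\int P(y,x)(\Delta\q)^2dx$. By Lemma~\ref{lem:est} (iv), $\sum_{k\ge0}P^ku\le C\kappa^2$, and in particular $u=\sum_{k\ge0}P^kv$. Also, $\int v\varpi=2$ by \eqref{flux}. Reversibility yields
\begin{equation}\label{mass}
\int u^2\varpi=\int v\,\varpi\sum_{k\ge0}P^ku\le C\kappa^2 .
\end{equation}

{\bf Step 3:} Localization. Fix a smooth $f\ge0$, supported in $[\eps/2,1-\eps/2]$ and equal to $1$ on $[\eps,1-\eps]$. Let $\zeta:=f\circ\q$ and $\mathcal I:=\q^{-1}([\eps/2,1-\eps/2])$. Since $\q'\le C/\kappa$, we have $|\Delta\zeta|\le C|\Delta y|/\kappa$, and $\mathcal I$ has length at least $1$ for large $\kappa$. We will repeatedly use the following rule:
\begin{equation}\label{rule}
\hbox{if $|\Psi|\le C\kappa^{-1}e^{C|\Delta y|}$ and $\Psi=0$ unless the segment from $y$ to $x$ meets $\mathcal I$, then $\mathsf J[\Psi]=O(\kappa)$.}
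\end{equation}
Indeed, a segment that meets $\mathcal I$ is within distance $1$ of a set of points $z\in\mathcal I$ of measure at least $1$. For fixed $z$, the integral of $\mathsf Je^{C|\Delta y|}$ over the segments within distance $1$ of $z$ is at most $C\varpi(z)$. Finally, $\int_{\mathcal I}\varpi\le C\kappa^2$ by \eqref{mass}.

{\bf Step 4:} Three relations. Let $\mathsf D:=\kappa U'(\q(y))\,\Delta\q$, so that $|\mathsf D|\le C|\Delta y|$. Define
\begin{gather*}
\mathsf A:=\int\zeta^2\varpi,\qquad \mathsf V:=\mathsf J[\zeta(y)^2(\Delta y)^2],\qquad \mathsf X:=\mathsf J[\zeta(y)^2\,\mathsf D\,\Delta y],\qquad \mathsf S:=\mathsf J[\zeta(y)^2\mathsf D^2],\\
\mathsf E:=\frac12\iint\varphi(x-y)\big(\Delta(\zeta G)\big)^2dy\,dx=\|\zeta G\|_2^2-\langle\zeta G,\varphi*(\zeta G)\rangle .
\end{gather*}
We claim that
\begin{equation}\label{three}
\mathsf X=\beta\mathsf A+\mathsf E+O(\kappa),\qquad \mathsf V\le\mathsf A+O(\kappa),\qquad \mathsf S\le\beta\mathsf X+O(\kappa).
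\end{equation}

For the first relation, \eqref{qprime} gives $\mathsf X=\int\zeta^2(m-1)\varpi$. As $G^2=m\varpi$, we have $\|\zeta G\|_2^2=\mathsf A+\mathsf X$. By \eqref{rule}, $c\langle\zeta G,\varphi*(\zeta G)\rangle=\mathsf J[\zeta(x)\zeta(y)]=\mathsf A+O(\kappa)$. It remains to recall that $1/c=1+\beta$.

For the second, note that $z^2\varphi(z)=\varphi(z)+\varphi''(z)$ and that $\varphi''$ has a nonpositive Fourier transform. Hence $\mathsf J[\zeta(x)\zeta(y)(\Delta y)^2]\le\mathsf J[\zeta(x)\zeta(y)]$. Now apply \eqref{rule} to both sides.

For the third, let $s:=\zeta\sqrt{U'\circ\q}$. If $u'=s^2$, then $\kappa\,\Delta\q\,\Delta u=\zeta(y)^2\,\mathsf D\,\Delta y+O(|\Delta y|^3/\kappa)$. If $u'=s^2(m-1)=\kappa\,(fU')^2(\q)\,\q'$, then $\kappa\,\Delta\q\,\Delta u=\zeta(y)^2\mathsf D^2+O(|\Delta y|^3/\kappa)$. By \eqref{flux} and \eqref{rule},
\begin{equation}\label{XS}
\mathsf X=2\kappa\int s^2+O(\kappa),\qquad \mathsf S=2\kappa\int s^2(m-1)+O(\kappa).
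\end{equation}
The inequality $\mathsf J[g(x)g(y)]\le\int g^2\varpi$, with $g=s/F$, reads $c\langle sm,\varphi*(sm)\rangle\le\int s^2m$. Since $\q$ is monotone, $\|\varphi*s-s\|_1\le\int|s'|\le C$. As $sm$ is bounded, $\langle sm,\varphi*s\rangle=\int s^2m+O(1)$. Convolution with $\varphi$ is positive semidefinite with norm at most $1$, so
\[
0\le c\,\big\langle sm-s/c,\ \varphi*(sm-s/c)\big\rangle\le-\int s^2m+\frac1c\int s^2+O(1).
\]
In other words, $\int s^2(m-1)\le\beta\int s^2+O(1)$. Together with \eqref{XS}, this proves the third relation.

{\bf Step 5:} Conclusion. By \eqref{three},
\[
0\le\mathsf J\big[\zeta(y)^2(\mathsf D-\beta\,\Delta y)^2\big]=\mathsf S-2\beta\mathsf X+\beta^2\mathsf V\le-\beta\mathsf E+O(\kappa).
\]
Since $\mathsf E\ge0$, both $\mathsf J[\zeta(y)^2(\mathsf D-\beta\,\Delta y)^2]$ and $\mathsf E$ are $O(\kappa)$. The former is the integral of the second term of $\mathsf e^2$ against $\zeta^2\varpi$.

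For the first term of $\mathsf e^2$, note that $P(y,x)/\varphi(x-y)=G(x)/(\varphi*G)(y)$ and $\varpi\le C(\varphi*G)^2$. Its integral against $\zeta^2\varpi$ is thus at most $C\iint\varphi(x-y)\zeta(y)^2(\Delta G)^2\,dy\,dx$. As $\zeta(y)\Delta G=\Delta(\zeta G)-G(x)\Delta\zeta$, this is at most $C\mathsf E+O(\kappa)$ by \eqref{rule}.

We have shown that $\int\zeta^2\mathsf e^2\varpi=O(\kappa)$. Since $\mathsf A=O(\kappa^2)$ by \eqref{mass}, the Cauchy--Schwarz inequality gives $\int\zeta^2\mathsf e\,\varpi=O(\kappa^{3/2})$. Now \eqref{occ} bounds the terms with $k\ge1$ in the lemma, and the term with $k=0$ is bounded by \eqref{kernel}. \qed

\end{document}
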